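# On the Exponential Complexity of Maximum Min-Cost-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximum Min-Cost-Flow Problem (MaxMCF) asks for supplies and demands within given intervals whose cheapest routing is as expensive as possible. With $k$ sources and sinks, enumeration solves it in time $2^k$, up to polynomial factors. We prove that MaxMCF with binary encoded data has the same exponential complexity as circuit satisfiability with $k$ inputs. This already holds for acyclic networks with one source, identical demand intervals, and a single arc of nonzero length. Hence, time $(2-\varepsilon)^k$ is impossible under the Strong Exponential Time Hypothesis, and any deterministic superpolynomial saving would prove $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. Without the connectedness-condition, the problem is equivalent to a general ordering problem and remains solvable in time $2^k$. In contrast, we solve the uncapacitated variant, the Maximum Transportation Problem (MaxTP), in time $1.999^k$.

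**KEYWORDS**
bilevel programming, circuit satisfiability, exact exponential algorithms, interval uncertainty, minimum cost flow

## 1 INTRODUCTION

A network operator who has sold transport rights knows only an interval for each supply and each demand. The most expensive balanced choice within these intervals serves as a stress test, for example in gas transport [12, 13]. Hoppmann-Baum [14] studied the complexity of finding it. He proved that this problem, MaxMCF, and its uncapacitated variant MaxTP are NP-hard. He also proved APX-hardness for the variant MaxMCF-CC, in which some choices may be impossible to route.

The sources and sinks may form a small part of the network, so their number $k$ is a natural parameter for exact algorithms. Convexity leads to an $O^*(2^k)$ algorithm for MaxMCF, where $O^*$ hides factors polynomial in the encoding length. The NP-hardness proof in [14] uses two terminals for each number of a PARTITION instance. In view of the algorithm of Horowitz and Sahni [15], it cannot give a lower bound above $2^{k/4}$.

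We determine how far the lower bounds for MaxMCF and MaxMCF-CC can be raised, and we show that the same bound fails for MaxTP. Below, SETH denotes the Strong Exponential Time Hypothesis.

| Problem | Running time | Equivalent to | Base 2 optimal? |
|---|---|---|---|
| MaxMCF | $O^*(2^k)$ | CIRCUIT-SAT | yes, under SETH |
| MaxMCF-CC | $O^*(2^k)$ | ORDERING (Section 6) | yes, under SETH |
| MaxTP | $O^*(1.999^k)$ | | no |

The equivalences and the algorithms are unconditional. Both equivalences rest on one construction. It realizes every efficiently computable nonnegative integer function of $h$-element sets of sinks as the exact minimum cost of serving those sinks.

Section 2 fixes the notation and Section 3 reviews earlier work. We present the construction in Section 4, and apply it to MaxMCF in Section 5 and to MaxMCF-CC in Section 6. Section 7 contains the algorithm for MaxTP, and Section 8 lists open questions.

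## 2 PROBLEM DEFINITIONS

An instance consists of a directed graph $(V,A)$ with capacities $c_a\in\mathbb Z_{\ge0}\cup\{\infty\}$, lengths $\ell_a\in\mathbb Z$, and disjoint nonempty sets $V^+$ and $V^-$ of sources and sinks. No cycle of uncapacitated arcs has negative length. We call the elements of $T:=V^+\cup V^-$ *terminals* and put $k:=|T|$. Each terminal $v$ has an interval $[\underline b_v,\overline b_v]$ with integer endpoints, which are nonnegative for sources and nonpositive for sinks. All numbers are encoded in binary.

A *scenario* is a vector $b\in\mathbb R^T$ within these intervals whose entries sum to zero. It is *routable* if some flow $0\le f\le c$ has net outflow $b_v$ at each terminal $v$ and net outflow zero elsewhere. In this case, $\varphi(b)$ denotes the minimum of $\sum_a\ell_af_a$ over these flows. The routable scenarios form a polytope $B$, which we assume to be nonempty. The function $\varphi$ is convex on $B$, because convex combinations of flows are flows. For integral $b$, the value $\varphi(b)$ is an integer computable in polynomial time [1].

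MaxMCF-CC asks for $\max_{b\in B}\varphi(b)$. MaxMCF is the special case that satisfies the *connectedness-condition*: every source is joined to every sink by an uncapacitated directed path. All scenarios are then routable. MaxTP is the special case of MaxMCF in which all capacities are infinite. For the equivalences, solving a problem means computing its optimal value. Our algorithms also find an optimal scenario.

For $F\subseteq T$ and $j\in T\setminus F$, let $b^{F,j}$ take the upper bounds on $F$, the lower bounds outside $F\cup\{j\}$, and the value at $j$ that makes the sum zero. Under the connectedness-condition, $B$ is the intersection of a box and a hyperplane, so all its vertices have this form. Since a convex function attains its maximum at a vertex, this gives the $O^*(2^k)$ algorithm for MaxMCF.

Our lower bounds use a restricted class. An instance of MaxMCF is *simple* if, for some positive integers $D$ and $h<r$,

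- it has one source, with interval $[0,hD]$, and $r$ sinks $w_1,\dots,w_r$, each with interval $[-D,0]$;
- the network is acyclic, one arc has length one, and all other arcs have length zero.

For $X\subseteq[r]:=\{1,\dots,r\}$ with $|X|\le h$, let $b^X$ be the scenario in which each sink indexed by $X$ demands $D$ units and the others demand nothing. These scenarios are the vertices of $B$.

## 3 RELATED WORK

MaxTP goes back to Hennig and Schwarz [12] and Hoppmann and Schwarz [13]. The results closest to ours are those of Hoppmann-Baum [14]. Combined with the lower bound for PARTITION in [17], his reduction excludes time $O^*(2^{o(k)})$ under the Exponential Time Hypothesis. Garajová and Rada [9, 22] study the related worst optimal value of interval transportation problems, and Rada et al. [21] consider intervals on the capacities. We know of no earlier result that determines the base of the exponential, or that improves on base 2 for MaxTP.

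Chekuri et al. [4] showed that it is coNP-hard to decide whether given capacities support all scenarios of a single-source hose model. After adding expensive bypass arcs, it is therefore NP-hard to decide whether the value of MaxMCF is positive. Our contribution to this question is its precise dependence on $k$. Equivalences that preserve the base of the exponential are known between CNF satisfiability and problems such as HITTING SET, see Cygan et al. [5]. Ours concerns unrestricted circuits.

Our construction uses three classical ideas.

- Geometrically decreasing weights are used to simulate gates by Goldschlager et al. [10] for flows and by Schäffer and Yannakakis [23] for cuts.
- Berkowitz [2] observed that negations can be replaced by threshold functions on inputs of fixed Hamming weight.
- Knuth [19] showed how to balance a word using logarithmically many extra bits.

In [10], the result of the computation is the last bit of the flow value. A maximizing leader would instead optimize the higher bits. We therefore make the total contribution of all gates independent of the input.

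That flows with many terminals give rise to polymatroids is due to Megiddo [20], and their greedy vertices are due to Edmonds [8]. For ordering problems and dynamic programming over subsets, see [3, 11]. The set families in Section 7 are antimatroids generated by few chains, see Edelman and Saks [7].

## 4 NETWORKS THAT EVALUATE CIRCUITS

We call the inputs and gates of a Boolean circuit its *wires*. Every gate has two distinct predecessors and computes an arbitrary Boolean function of them. A circuit with $\tau\ge1$ output digits computes a function $g$ with values in $\{0,\dots,2^\tau-1\}$, where each binary digit is read at a gate. We identify sets with their incidence vectors.

**Theorem 1.** *Let $g$ be computed by a circuit with $r$ inputs, $m$ gates, depth $d$, and $\tau$ output digits, and let $1\le h<r$. One can construct in polynomial time a simple instance with $r$ sinks and $O(r^2+m)$ arcs such that*

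$$
\varphi(b^X)=\begin{cases}g(X)&\text{if }|X|=h,\\0&\text{if }|X|<h.\end{cases}
$$

*In particular, its optimal value is $\max_{|X|=h}g(X)$. All its finite numbers are in $O((r+m)^4\,2^\tau 8^d)$.*

We begin with weights. For a wire $e$, let $p_e$ be the sum of the place values of the output digits read at $e$. Thus $\sum_ep_e=2^\tau-1$. In reverse topological order, define

$$
\lambda_e:=1+p_e+4\sum_{e'\text{ successor of }e}\lambda_{e'}.\tag{1}
$$

Let $\lambda_0$ be the largest weight of an input.

Each wire is represented by a set of nodes with labels in $\{0,1\}$. Those nodes that are not sinks are called *logic nodes*. A logic node $v$ has a set $I(v)$ of nodes that it reads, a threshold $\theta_v$, a weight $\lambda_v$, and a penalty $p_v$.

- Input $i$ is represented by the sink $w_i$ with label 1 and a node $\bar w_i$ with label 0. The latter reads all sinks except $w_i$. It has threshold $h$, weight $\lambda_0$, and penalty zero.
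- A gate $e$ with predecessors $e_1,e_2$ is represented by four nodes $(e,\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. The label of $(e,\alpha,\beta)$ is the value of the gate on $(\alpha,\beta)$. This node reads the nodes of $e_1$ with label $\alpha$ and the nodes of $e_2$ with label $\beta$. It has threshold 2 and weight $\lambda_e$. Its penalty is $p_e$ if its label is 0, and zero otherwise.

Let $s$ be the source. For each logic node $v$, we add the following *logic arcs*: an arc $(s,v)$ of capacity $(2\theta_v-1)\lambda_v+p_v$, and an arc $(v,u)$ of capacity $2\lambda_v$ for each $u\in I(v)$. Next, put

$$
K:=\lambda_0\bigl(r(2h-1)-h\bigr)+7\sum_{e\text{ gate}}\lambda_e+2^\tau-1,\qquad D:=2K.
$$

We add two nodes $q,q'$ and the following arcs:

- $(s,w_i)$ of capacity $K$ and $(q,w_i)$ of infinite capacity, for all $i\in[r]$;
- $(s,q)$ of capacity $(h-1)K$;
- $(s,q')$ and $(q',q)$ of infinite capacity.

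The arc $(s,q')$ has length one and all others have length zero. The network is acyclic, and the paths through $q'$ ensure the connectedness-condition. With the intervals $[0,hD]$ and $[-D,0]$, we obtain a simple instance.

For a node set $Z$ with $s\notin Z$ and incidence vector $z$, the logic arcs entering $Z$ have total capacity

$$
\kappa(Z)=\sum_{v\text{ logic node}}\Bigl(\lambda_v\bigl[(2\theta_v-1)z_v+2\,|I(v)\cap Z|\,(1-z_v)\bigr]+p_vz_v\Bigr).\tag{2}
$$

For $Y\subseteq[r]$, let $\mu(Y)\ge0$ be the minimum of $\kappa(Z)$ over those $Z$ that contain exactly the sinks indexed by $Y$.

**Lemma 1.** *If $|Y|=h$, then $\mu(Y)=K-g(Y)$.*

**Proof.** Let $Z$ attain the minimum. We first show that every logic node $v$ satisfies

$$
v\in Z\iff |I(v)\cap Z|\ge\theta_v.\tag{3}
$$

Suppose that a node $v$ of wire $e$ violates (3), and flip $z_v$. The square bracket of $v$ in (2) decreases by a positive odd integer, which saves at least $\lambda_v\ge\lambda_e$. Its penalty term increases by at most $p_e$. For each successor $e'$ of $e$, exactly two nodes of $e'$ read $v$, and the term of each increases by at most $2\lambda_{e'}$. No other node reads $v$. By (1), the sum decreases, a contradiction.

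It follows from (3) that the square bracket of $v$ equals $\min\{2\theta_v-1,\,2|I(v)\cap Z|\}$.

The node $\bar w_i$ reads $h$ nodes of $Z$ if $i\notin Y$, and $h-1$ otherwise. Hence, $Z$ contains exactly one of $w_i$ and $\bar w_i$. The bracket equals $2h-1$ in the first case and $2h-2$ in the second. Together, the nodes $\bar w_i$ contribute $\lambda_0(r(2h-1)-h)$.

We now show by induction that $Z$ contains exactly one node of each wire, and that its label is the value of the wire on $Y$. Suppose that this holds for both predecessors of a gate $e$. Then the four nodes of $e$ read $2,1,1$, and $0$ nodes of $Z$, where the first is the node that matches both values. By (3), only this node belongs to $Z$, which completes the induction. The four brackets sum to $3+2+2+0=7$, whatever the input is.

Finally, the penalties sum to the place values of the output digits that are zero, that is, to $2^\tau-1-g(Y)$. Adding the three contributions proves the lemma. □

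**Proof of Theorem 1.** Let $|X|\le h$, and let $M$ be the maximum amount that can be delivered without using $q'$, with at most $D$ units for each sink in $X$ and none for the others. Every flow for $b^X$ sends at least $D|X|-M$ units through $q'$. This amount suffices, as $q'$ reaches all sinks by uncapacitated paths. Thus $\varphi(b^X)=D|X|-M$.

By the max-flow min-cut theorem, $M$ is the minimum over $Z\subseteq V\setminus\{s,q'\}$ of the capacity entering $Z$ in the network without $q'$, plus $D|X\setminus Y|$. Here $Y$ indexes the sinks in $Z$. For $Y=\emptyset$, the best choice is $Z=\emptyset$. For $Y\ne\emptyset$, a finite capacity requires $q\in Z$, and the arcs other than logic arcs contribute $(h-1)K+K|Y|$. Since $D=2K$, we obtain

$$
\varphi(b^X)=\max\Bigl\{0,\ \max_{Y\ne\emptyset}\bigl[K\bigl(2|X\cap Y|-|Y|-h+1\bigr)-\mu(Y)\bigr]\Bigr\}.
$$

We have $2|X\cap Y|\le|Y|+h$, with equality only if $X=Y$ and $|X|=h$. In that case, the square bracket equals $g(X)$ by Lemma 1. In every other case, it is nonpositive. This proves the formula, and convexity gives the optimal value.

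It remains to bound the numbers. By (1), $\lambda_e$ is the sum of $4^j(1+p_{e'})$ over all directed paths of the circuit that start at $e$, where $j$ is the length of the path and $e'$ is its end. There are at most $m+1$ possible ends, and at most $2^j$ paths of length $j$ have a given end. Hence $\lambda_e\le(m+1)2^\tau8^{d+1}$, which gives the stated bound. In particular, all numbers have polynomial encoding length. □

As an example, take $r=2$, $h=1$, and a single gate that copies the first input. The gate has weight 2, so $\lambda_0=9$, $K=24$, and $D=48$. At cost zero, the network can deliver 47 units to $w_1$ or 48 units to $w_2$. The two scenarios therefore cost 1 and 0.

## 5 COMPLEXITY OF MAXMCF

We call a function $t:\mathbb N\to[1,\infty)$ *regular* if $t(n)\le t(n+1)\le2t(n)$ for all $n$.

**Theorem 2.** *For every regular function $t$, the following are equivalent.*

1. *CIRCUIT-SAT with $n$ inputs can be solved in time $O^*(t(n))$.*
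2. *MaxMCF can be solved in time $O^*(t(k))$.*
3. *For simple instances, one can decide in time $O^*(t(k))$ whether the optimal value is positive.*

**Definition 1.** CIRCUIT-SAT asks whether a given circuit with one output digit evaluates to 1 on some input.

**Lemma 2.** *A CIRCUIT-SAT instance with $n$ inputs can be transformed in polynomial time into a simple instance with $n\le k\le n+O(\log n)$. Its optimal value is 1 if the circuit is satisfiable and 0 otherwise. If the depth of the circuit is logarithmic in its size, all finite numbers are polynomially bounded.*

**Proof.** After adding an unused input if necessary, $n$ is even. Put $l:=\lceil\log_2(n+1)\rceil$, $r:=n+2l$, and $h:=r/2$. Following Knuth [19], we decode $x\in\{0,1\}^r$ as follows. Read an integer $j$ from the positions $n+1,\dots,n+l$, and return the first $n$ bits of $x$ with all positions $i\le j$ complemented. This takes polynomial size and depth $O(\log n)$.

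Every $y\in\{0,1\}^n$ is obtained from a word of weight $h$. Indeed, if we complement the bits of $y$ one after another, the weight moves in unit steps from $|y|$ to $n-|y|$. Hence, it equals $n/2$ after some number $j$ of steps. Appending the $l$ digits of $j$ and their complements gives the required word.

Now apply Theorem 1 to the composition of the decoder and the given circuit. □

**Proof of Theorem 2.** Statement 2 clearly implies statement 3. Statement 3 implies statement 1 by Lemma 2, since $t(n+O(\log n))\le n^{O(1)}t(n)$.

Assume statement 1, and fix a MaxMCF instance and an integer $\gamma$. For $F\subseteq T$, one can test in polynomial time whether some $b^{F,j}$ is a scenario of cost at least $\gamma$. Thus, we can construct in polynomial time a circuit with $k$ inputs that performs this test. It is satisfiable if and only if the optimal value is at least $\gamma$. This value is an integer with polynomially many digits, so binary search proves statement 2. □

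SETH [16] asserts that for every $\varepsilon>0$ there is a clause width for which CNF satisfiability with $n$ variables cannot be decided in time $O^*((2-\varepsilon)^n)$. Williams [24] proved that a deterministic $O^*(2^n/\omega(n))$ algorithm for CIRCUIT-SAT, for a superpolynomial function $\omega$, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

**Corollary 1.** *Consider the task of solving simple instances of MaxMCF, or of approximating them within any finite factor.*

1. *Under SETH, it cannot be done in time $O^*((2-\varepsilon)^k)$ for any $\varepsilon>0$, even if all finite numbers are polynomially bounded.*
2. *If it can be done deterministically in time $O^*(2^k/\omega(k))$ for a nondecreasing superpolynomial function $\omega$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

**Proof.** Any such algorithm distinguishes the values 0 and 1 in Lemma 2. The $O(\log n)$ additional terminals cost only a polynomial factor. For the first statement, note that CNF formulas have circuits of logarithmic depth. □

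Theorem 1 also limits two natural alternatives to enumeration: exploiting a small total supply, and local search.

**Corollary 2.** *For simple instances, deciding whether the optimal value is positive is W[P]-complete with parameter $h$. Finding an $h$-set $X$ whose cost $\varphi(b^X)$ cannot be increased by exchanging one sink is PLS-complete.*

**Proof.** Deciding whether a circuit accepts an input of weight $h$ is W[P]-complete [6], and Theorem 1 preserves $h$. For membership, guess at most $h$ sinks and evaluate $\varphi$.

The second problem is clearly in PLS. Finding a local maximum of a circuit's output under single bit flips is PLS-complete [18]. Given such a circuit with $n$ inputs, add $n$ unused inputs and apply Theorem 1 with $h=n$. In a word of weight $n$, every flip of a used input can be compensated by an opposite flip of an unused input. Therefore, a local maximum under exchanges yields a local maximum under flips. □

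## 6 MAXMCF WITHOUT CONNECTEDNESS-CONDITION

Without the connectedness-condition, $B$ can have $(k-1)!$ vertices, as the proof of Lemma 5 will show. Enumerating them is then much slower than $2^k$. Nevertheless, the base of the exponential stays the same.

**Theorem 3.** *MaxMCF-CC can be solved in time $O^*(2^k)$. For every regular function $t$, it can be solved in time $O^*(t(k))$ if and only if ORDERING with $n$ elements can be solved in time $O^*(t(n))$.*

Since MaxMCF is a special case, Corollary 1 also applies to MaxMCF-CC.

**Definition 2.** In ORDERING, we are given a circuit that computes a nonnegative integer $g(X,v)$ from the incidence vectors of $X\subseteq[n]$ and $\{v\}$. The task is to maximize

$$
\sum_{i=1}^n g(\{\sigma_1,\dots,\sigma_{i-1}\},\sigma_i)
$$

over all orderings $\sigma$ of $[n]$.

We use flow decomposition [1] in the following form. Let $f,f'$ be flows for scenarios $b,b'$. Then $f'-f$ is a sum of signed cycle flows and signed path flows, each of which agrees in sign with $f'-f$ on its arcs. Each path starts at a terminal $u$ with $b'_u>b_u$ and ends at a terminal $v$ with $b'_v<b_v$. If we add any subset of these pieces to $f$, or subtract it from $f'$, the result lies between $f$ and $f'$, and its net outflows lie between $b$ and $b'$. Hence, it is a flow for a scenario.

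For $X\subseteq T$, put $b(X):=\sum_{v\in X}b_v$ and $\rho(X):=\max_{b\in B}b(X)$. This is the value of a network flow problem with integral data, so it is an integer computable in polynomial time. For an ordering $\sigma$ of $T$, let $b^\sigma$ be the vector with $b^\sigma(X)=\rho(X)$ for every initial segment $X$ of $\sigma$.

**Lemma 3.** *Every $b^\sigma$ belongs to $B$, and every vertex of $B$ has this form.*

**Proof.** Let $b$ maximize over $B$ a linear function whose coefficients strictly decrease along $\sigma$. Suppose that $b'(X)>b(X)$ for some $b'\in B$ and some initial segment $X$. Then the decomposition contains a path that starts in $X$ and ends outside $X$. Adding it increases the linear function, a contradiction. Thus $b=b^\sigma$. Finally, every vertex maximizes some linear function with distinct coefficients. □

We abbreviate $\varphi(b^\sigma)$ by $\varphi(\sigma)$ and denote concatenation of orderings by juxtaposition.

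**Lemma 4.** *If $\alpha,\alpha'$ are orderings of $X$ and $\beta,\beta'$ are orderings of $T\setminus X$, then*

$$
\varphi(\alpha\beta)+\varphi(\alpha'\beta')=\varphi(\alpha'\beta)+\varphi(\alpha\beta').
$$

**Proof.** Let $f,f'$ be optimal flows for $b=b^{\alpha\beta}$ and $b'=b^{\alpha'\beta'}$, and decompose $f'-f$. Both scenarios attain $\rho(X)$. No path has exactly one end in $X$, since adding it to $f$ or subtracting it from $f'$ would exceed $\rho(X)$.

Let $\delta$ be the sum of the paths with both ends in $X$. The scenario of $f+\delta$ agrees with $b'$ on $X$ and with $b$ elsewhere, so it is $b^{\alpha'\beta}$. Similarly, $f'-\delta$ is a flow for $b^{\alpha\beta'}$. These two flows have the same total cost as $f$ and $f'$, which proves "$\ge$". Exchanging $\alpha$ and $\alpha'$ proves "$\le$". □

**Lemma 5.** *ORDERING with $n$ elements reduces in polynomial time to MaxMCF-CC with $n+1$ terminals.*

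**Proof.** For each $i\in[n]$, Theorem 1 with $r=2n$ and $h=2i-1$ gives a network $N_i$ with source $s_i$, demand unit $D_i$, and sinks $w_v,w'_v$ for $v\in[n]$. We choose its circuit such that, for $|X|=i-1$ and $v\notin X$, serving the sinks

$$
\{w_u,w'_u:u\in X\}\cup\{w_v\}
$$

costs $g(X,v)$.

Take the disjoint union of these networks and make all their terminals inner nodes. Add a source $s$ with fixed supply $S:=\sum_i(2i-1)D_i$, and arcs $(s,s_i)$ of capacity $(2i-1)D_i$ and length zero. For each $v\in[n]$, add a sink $v$ with interval $[-S,0]$. From each $N_i$, add arcs $(w_v,v)$ and $(w'_v,v)$ of capacity $D_i$, with lengths zero and one, respectively.

Every flow saturates all arcs leaving $s$. The vectors that $N_i$ can deliver to the new sinks form the polytope

$$
P_i=\Bigl\{x\in[0,2D_i]^n:\sum_vx_v=(2i-1)D_i\Bigr\}.
$$

Hence, the routable demand vectors form the Minkowski sum $P_1+\dots+P_n$. A linear function whose coefficients strictly decrease along an ordering $\sigma$ of $[n]$ has a unique maximizer on $P_i$. It assigns $2D_i$ to $\sigma_1,\dots,\sigma_{i-1}$ and $D_i$ to $\sigma_i$. Thus, the vertices of the sum correspond to the orderings, and at such a vertex each $N_i$ must deliver its maximizer.

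Put $X=\{\sigma_1,\dots,\sigma_{i-1}\}$ and $v=\sigma_i$, and let $\eta$ be the flow on the arc $(w'_v,v)$ of $N_i$. The arcs leaving $N_i$ cost $(i-1)D_i+\eta$. The flow inside $N_i$ costs at least $g(X,v)-\eta$. To see this, delete the $\eta$ units sent to $w'_v$ and send them to $w_v$ through $q'$ instead, which adds at most $\eta$ to the cost. Consequently, the minimum total cost for $N_i$ is $g(X,v)+(i-1)D_i$, attained at $\eta=0$.

By convexity, the optimal value is that of the ORDERING instance plus $\sum_i(i-1)D_i$. □

**Proof of Theorem 3.** Number the terminals, and let $\langle X\rangle$ be the increasing ordering of a set $X$. For $X\subseteq T$, $R=T\setminus X$, and $v\in R$, define

$$
g(X,v):=\varphi\bigl(\langle X\rangle\,v\,\langle R\setminus\{v\}\rangle\bigr)-\varphi\bigl(\langle X\rangle\langle R\rangle\bigr).
$$

By Lemma 4, this difference is unchanged if $\langle X\rangle$ is replaced by any other ordering of $X$. A telescoping sum therefore gives

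$$
\varphi(\sigma)=\varphi(\langle T\rangle)+\sum_{i=1}^kg(\{\sigma_1,\dots,\sigma_{i-1}\},\sigma_i).
$$

The function $g$ is integral and computable in polynomial time, and adding a sufficiently large constant makes it nonnegative. By Lemma 3 and convexity, MaxMCF-CC thus reduces to ORDERING with $k$ elements. Together with Lemma 5, this proves the equivalence.

Finally, the recursion $G(\emptyset)=0$ and

$$
G(X)=\max_{v\in X}\bigl(G(X\setminus\{v\})+g(X\setminus\{v\},v)\bigr)
$$

finds an optimal ordering with at most $k2^k$ evaluations of $g$. □

## 7 COMPLEXITY OF MAXTP

The NP-hardness proof in [14] needs no capacities. We now show that they are essential for Corollary 1.

**Theorem 4.** *MaxTP can be solved in time $O^*(1.999^k)$ and polynomial space.*

Recall that $k$ counts all terminals, including those with fixed values. The standard transformation that removes capacities [1] creates additional terminals, so it does not transfer Theorem 4 to MaxMCF.

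Reversing all arcs and negating all intervals exchanges sources and sinks. We may therefore assume $|V^+|\le k/2$. Number the terminals, and let $\operatorname{dist}$ denote shortest path lengths. For each source $u$, let $L_u$ be the list of all $v\in\{u\}\cup V^-$, sorted lexicographically by $(\operatorname{dist}(u,v),v)$. Let $\mathcal F$ be the family of sets obtained by choosing a possibly empty prefix of each list and taking their union.

**Lemma 6.** *Some optimal scenario has the form $b^{F,j}$ with $F\in\mathcal F$.*

**Proof.** Without capacities, $\varphi(b)$ is the value of the transportation problem with costs $\operatorname{dist}(u,w)$. By duality,

$$
\varphi(b)=\max\bigl\{-\pi^{\mathsf T}b:\ \pi_w\le\pi_u+\operatorname{dist}(u,w)\text{ for all }u\in V^+,\ w\in V^-\bigr\}.
$$

Let $b^*$ be an optimal scenario with an optimal dual vector $\pi$. Since $b^*_w\le0$, we may raise the potentials of the sinks until

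$$
\pi_w=\min_{u\in V^+}\bigl(\pi_u+\operatorname{dist}(u,w)\bigr)\qquad\text{for all }w\in V^-.\tag{4}
$$

Every scenario $b$ that minimizes $\pi^{\mathsf T}b$ is optimal, because $\varphi(b)\ge-\pi^{\mathsf T}b\ge-\pi^{\mathsf T}b^*=\varphi(b^*)$.

We obtain such a minimizer by starting at the lower bounds and raising the entries in the lexicographic order of $(\pi_v,v)$ until their sum is zero. It equals $b^{F,j}$ for some terminal $j$ and $F=\{v:(\pi_v,v)<(\pi_j,j)\}$. By (4) and $\operatorname{dist}(u,u)=0$,

$$
F=\bigcup_{u\in V^+}\bigl\{v\in L_u:(\pi_u+\operatorname{dist}(u,v),v)<(\pi_j,j)\bigr\}.
$$

Each set in this union is a prefix of its list. □

Let $N(n,a)$ be the largest number of unions of prefixes of at most $a$ lists, each consisting of distinct elements of an $n$-element ground set.

**Lemma 7.** *For $y=0.51875$ and $z=0.93$, we have $N(n,a)\le2y^{-n}z^{-a}$. The unions of prefixes of given lists can be enumerated in polynomial time per union and polynomial space.*

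**Proof.** If all lists are empty, there is only one union. Otherwise, let $e$ be the first element of some list. We *branch on* $e$ as follows.

- The unions avoiding $e$ are exactly the unions of prefixes obtained after cutting off every list that contains $e$ just before $e$. All lists starting with $e$ become empty.
- The unions containing $e$ are exactly the sets $F\cup\{e\}$, where $F$ is a union of prefixes after deleting $e$ from all lists. This uses that $\{e\}$ is itself a prefix.

Both branches are nonempty and remove $e$ from the ground set. Repeated branching gives a tree of depth at most $n$ with one leaf per union, which proves the second statement. It also gives $N(n,a)\le N(n-1,a)+N(n-1,a-1)$ for $n,a\ge1$. By induction,

$$
N(n,a)\le(3/2)^n2^a.\tag{5}
$$

We prove the first statement by induction on $n$. For $n\le2$, it follows from $N(n,a)\le2^n$. For $3a\le n$, it follows from (5), since $\frac32\cdot2^{1/3}<1.89<1/y$.

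Now let $n\ge3$ and $3a>n$. Adding lists or appending elements only enlarges the family, so we may assume that there are $a$ lists of length $n$. Two of them share an element $e$ within their first three positions. Let $i\le4$ be the number of distinct elements that precede $e$ in these two lists.

We branch on these elements, first along one list and then along the other, always continuing in the branch that contains the element. Afterwards, both lists start with $e$, and we branch on $e$. Avoiding it empties two lists. Hence, the number of unions is at most

$$
\sum_{j=1}^{i}N(n-j,a-1)+N(n-i-1,a-2)+N(n-i-1,a)\le2y^{-n}z^{-a}S_i,
$$

where

$$
S_i:=z\sum_{j=1}^iy^j+y^{i+1}(1+z^2).
$$

We have $S_0=y(1+z^2)$ and $S_{i+1}=y(z+S_i)$. The values $S_0,\dots,S_4$ are smaller than $0.96742$, $0.98429$, $0.99304$, $0.99758$, and $0.99993$, respectively. All are below one, which completes the induction. □

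**Proof of Theorem 4.** Enumerate all $F\in\mathcal F$ and $j\notin F$, and evaluate $\varphi(b^{F,j})$ whenever this vector is a scenario. By Lemma 6, the largest value is optimal. There are at most $k/2$ lists, and $1/(y^2z)<3.9958<1.999^2$. Thus, Lemma 7 gives

$$
|\mathcal F|\le2(y^2z)^{-k/2}\le2\cdot1.999^k.\qquad\square
$$

## 8 CONCLUSION AND OUTLOOK

Measured by the number of terminals, MaxMCF is exactly as hard as circuit satisfiability, and MaxMCF-CC is exactly as hard as ORDERING. Under SETH, the optimal base is 2 for both, whereas MaxTP admits a smaller base.

Three questions remain open. First, what is the best base for MaxTP? We made no attempt to optimize the branching in Lemma 7. Second, can MaxMCF-CC be solved in time $O^*(2^k)$ and polynomial space? By Lemma 5, this would give the same bounds for ORDERING. Third, the networks in Theorem 1 need not be planar. With gas transport in mind, it would be useful to know whether planar instances of MaxMCF admit a base smaller than 2.
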